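\documentclass[onecolumn,aps,amsmath,amssymb,amsfonts]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\hP}{\widehat{\mathbb P}}

\begin{document}
\title{Fixation in Stable Rock-Paper-Scissors Games: A Winner that Rotates with $\ln\ln N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study which species fixates in rock-paper-scissors games whose boundary cycle is repelling, at fixed selection intensity and for population size $N\to\infty$. The answer is governed by three explicit numbers $r_k$, built from the invasion rates at the pure states. We assume that none equals $1/2$ or $1$. For all pairwise update rules with positive $C^1$ rates, we prove that a species with $r_k>1$ fixates with vanishing probability, and that a species with $r_k<1/2$ excludes those with $r_k>1/2$. Yet no fixation probability is exponentially small. Suppose that all $r_k$ exceed $1/2$ and at least two are below $1$. Then, for generic rates with a linearly stable and globally attracting coexistence point, the fixation probabilities do not converge. Outside narrow switching ranges one species wins with probability tending to one, but its identity is a periodic function of $\ln\ln N$. We also prove non-convergence for an open set of payoff matrices under the frequency-dependent Moran process.
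\end{abstract}
\maketitle
\tableofcontents

\section{Introduction \& Models}

Evolutionary game theory describes populations in which the success of a strategy depends on how common its competitors are~\cite{HS}. In an infinite population several strategies may coexist forever. In a finite one, births and deaths are random and one strategy eventually takes over. When coexistence is stable, this \emph{fixation} requires a large fluctuation, and a basic question is which strategy benefits from it.

For two strategies the answer is known~\cite{Antal,AM,Souza}. In the WKB theory of Assaf and Mobilia~\cite{AM}, each pure state carries an action, and the state with the larger action is reached with exponentially small probability. These authors proposed rock-paper-scissors games as a next problem. There the best known rule is the ``law of the weakest'' for zero-sum games~\cite{Frean,Berr}: the species that displaces its prey most slowly is the one that survives. Berr \emph{et al.}~\cite{Berr} argued that this zero-one behavior extends to stable coexistence, where it is very hard to test by simulation. Competing extinction routes have been compared by WKB methods in other models~\cite{Gottesman,Park}. For the cyclic May--Leonard model, however, the numerical search for the optimal path to a single-species state did not converge~\cite{Serrao}. Our purpose is to determine the winner in the stable case.

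We consider $N$ individuals of three species, labelled modulo $3$, with numbers $n_i$ and frequencies $x_i=n_i/N$. An individual of species $i$ replaces one of species $j\ne i$ according to
\begin{equation}\label{model}
n\to n+\mathbf e_i-\mathbf e_j\quad\text{at rate }N\mathcal T_{ij}(x),\qquad \mathcal T_{ij}(x)=x_ix_jg_{ij}(x).
\end{equation}
The $g_{ij}$ are positive $C^1$ functions on the closed simplex. The per capita birth, death and growth rates are $b_i=\sum_{j\ne i}x_jg_{ij}$, $d_i=\sum_{j\ne i}x_jg_{ji}$ and $s_i=b_i-d_i$. The rate equation is $\dot x_i=x_is_i(x)$.

For payoffs $a_{ij}$ and selection intensity $w$, put $f_i=1-w+w\sum_ja_{ij}x_j$ and $\bar f=\sum_ix_if_i$. The four update rules of Ref.~\cite{AM} correspond to
\begin{equation}\label{rules}
g_{ij}=\frac{f_i}{\bar f},\qquad \frac{1+f_i-\bar f}{2},\qquad \frac{1+f_i-f_j}{2},\qquad \frac1{1+e^{f_j-f_i}},
\end{equation}
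whenever these are positive. They are the frequency-dependent Moran process (fMP), the linear Moran process, the local update process and the Fermi process. We write $\phi_k$ for the probability that species $k$ fixates. Initial frequencies lie in a fixed compact subset of the open simplex, and limits are taken as $N\to\infty$.

At the pure state $\mathbf e_k$, species $k+1$ grows at rate $\lambda_k=s_{k+1}(\mathbf e_k)$ and species $k-1$ declines at rate $\mu_k=-s_{k-1}(\mathbf e_k)$. Define
\begin{equation}\label{rk}
\rho_k=\mu_k/\lambda_k,\qquad R=\rho_1\rho_2\rho_3,\qquad r_k=\max\{\rho_k,\ \rho_k\rho_{k+1},\ R\}.
\end{equation}
Our assumptions are the following.
\begin{itemize}
\item[(H1)] Species $k+1$ beats species $k$: $g_{k+1,k}>g_{k,k+1}$ on the closed edge $x_{k-1}=0$.
\item[(H2)] The boundary cycle is repelling: $R<1$.
\item[(H3)] No $r_k$ equals $1/2$ or $1$.
\end{itemize}
Call species $k$ \emph{admissible} if $r_k<1$ and \emph{trapping} if $r_k<1/2$. Some species is admissible: take $k\geq1$ maximizing $\rho_1\cdots\rho_{k-1}$.

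\begin{theorem}\label{t1}
Assume (H1)--(H3).
\begin{itemize}
\item[(a)] There is $C$ such that $\phi_k\ge N^{-C}$ for all $k$ and all large $N$.
\item[(b)] If $k$ is not admissible, then $\phi_k\to0$.
\item[(c)] If some species is trapping, then $\phi_k\to0$ for every $k$ that is not trapping.
\end{itemize}
\end{theorem}

By (a), the winner cannot be found by comparing actions. By (b) and (c), it can be read off from (\ref{rk}) whenever exactly one species is admissible or exactly one is trapping.

Suppose now that no species is trapping. Define
\begin{equation}\label{theta}
\theta_k=\begin{cases}r_k/(2r_k-1),&r_k<1,\\ 1,&r_k>1,\end{cases}
\qquad t_0=0,\quad t_{j+1}=t_j+\ln\theta_j\quad(j\in\mathbb Z).
\end{equation}
We say that the winner \emph{rotates with phase $\omega$ and tolerance $\epsilon$} if $\phi_{j}\to1$ along every sequence of pairs $(N,j)$ with $N\to\infty$ and
\begin{equation}\label{window}
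t_j+\epsilon\le\ln\ln N-\omega\le t_{j+1}-\epsilon .
\end{equation}
If $\epsilon$ is small and at least two species are admissible, each admissible species then has $\liminf\phi_k=0$ and $\limsup\phi_k=1$.

Let $\mathcal G$ be the set of rates satisfying (H1)--(H3) whose rate equation has a linearly stable equilibrium $x^*$ attracting the whole open simplex. It is open in the $C^1$ topology (Sec.~III.A).

\begin{theorem}\label{t2}
For all $g$ in a countable intersection of dense open subsets of $\mathcal G$, the following holds. If some species is trapping, then $\phi_k\to1$ for one trapping species $k$. Otherwise there is $\omega$ such that the winner rotates with phase $\omega$ and every tolerance $\epsilon>0$.
\end{theorem}

Some genericity is necessary, because a cyclically symmetric game started symmetrically has $\phi_k=1/3$. Theorem~\ref{t2} allows arbitrary perturbations of the rates. The next result shows that rotation also occurs for ordinary matrix games. Let
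\[
F_0=\begin{pmatrix}3&1&6\\6&3&1\\1&6&3\end{pmatrix}.
\]

\begin{theorem}\label{t3}
There is a neighborhood $\mathcal U$ of $F_0$ with the following property. For every $\epsilon>0$, all sufficiently large $\beta$ and all $F\in\mathcal U$, the winner of the fMP with fitness $f=F\,\mathrm{diag}(1,1,e^\beta)\,x$ rotates with tolerance $\epsilon$. For $F=F_0$ one has $t_j=j\ln2$ and one may take $\omega=\ln(3\beta/7)$.

In particular, for every $w\in(0,1]$ there is a nonempty open set of payoff matrices for which the fMP has $\liminf\phi_k=0$ and $\limsup\phi_k=1$ for all three species.
\end{theorem}

In this example the winner changes each time $N$ is squared.

The threshold $1/2$ has a simple origin. Near $\mathbf e_k$, species $k+1$ behaves like a supercritical branching process. Conditioned to die, it declines at the rate at which it would have grown~\cite{AN}. So each unit lost by its log-frequency puts it two units behind the deterministic orbit. This delay deepens the worst later bottleneck, in log-frequency, by $2r_k$ units. If $2r_k>1$, the later bottleneck eventually becomes the cheaper place to go extinct, and species $k+1$ is released. The depth of the excursion is thereby multiplied by $\theta_k$, and it reaches $\ln N$ after a number of passages of order $\ln\ln N$.

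The closest known effect is Day's cycling of the exit point through an unstable periodic orbit, which is periodic in the logarithm of the noise strength~\cite{Day,MS,BG}. Noisy heteroclinic networks have been studied for nondegenerate noise~\cite{Bakhtin}, and extinction in heteroclinic population models in Ref.~\cite{BT}. We borrow the piecewise linear description of log-abundances from adaptive dynamics~\cite{DM,CMT}, and apply it to a process conditioned on an exponentially rare event. Our genericity argument is in the spirit of Ma\~n\'e~\cite{Mane}.

Section II describes the excursion that leads to extinction and proves Theorem~\ref{t1}. Section III proves Theorems~\ref{t2} and~\ref{t3}. Section IV concludes, and the appendix contains the local probability estimates.

\section{The last excursion: which species can fixate}

\subsection{General treatment \& results}

We treat two settings together.
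\begin{itemize}
\item[(I)] The rates $g$ are fixed and satisfy (H1)--(H3). We put $\beta=0$ and $z=x$.
\item[(II)] $g_{ij}=(Fz)_i$, where $F$ is close to $F_0$ and $z$ is the point of the simplex proportional to $(x_1,x_2,e^\beta x_3)$. Here we put $\lambda_k=F_{k+1,k}-F_{kk}$ and $\mu_k=F_{kk}-F_{k-1,k}$.
\end{itemize}
Setting (II) is the process of Theorem~\ref{t3} after a time change, which affects neither the winner nor the $\rho_k$. We single it out because we need estimates uniform in $\beta$.

The constants $c,C>0$, and those in $O(\cdot)$, do not depend on $N$ or on the state. In (II) they do not depend on $F$ or $\beta$ either. Always $N$ is large given all other parameters. We fix $\Lambda$ with $\Lambda^{-1}\le g_{ij}\le\Lambda$, put $L=\ln N$, and let $\tau$ be the first time at which a species is extinct.

\subsubsection{Logarithmic coordinates}

The \emph{depth} of species $i$ is $\xi_i=-\ln x_i$. \emph{Sector $k$} is the region where $z_k$ is the largest coordinate of $z$. There we put
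\[
u=\ln\frac{z_k}{z_{k+1}},\qquad v=\ln\frac{z_k}{z_{k-1}},\qquad \zeta=\max(u,v),\qquad T=\lceil\sqrt\zeta\,\rceil .
\]
We call $\zeta$ the \emph{radius}, and measure distances in these logarithmic coordinates. The side $v=0$ of sector $k$ is \emph{ray $k$}, and its side $u=0$ is ray $k+1$. In (II) we have $s_i-s_j=(Fz)_i-(Fz)_j$. Hence in both settings, in sector $k$,
\begin{equation}\label{drift}
s_{k+1}-s_k=\lambda_k+O(e^{-\min(u,v)}),\qquad s_k-s_{k-1}=\mu_k+O(e^{-\min(u,v)}).
\end{equation}
Moreover $s_k-s_{k-1}\ge c$ wherever $z_{k+1}\le c$.

A \emph{spiral} is a polygonal curve with velocity $(-\lambda_k,\mu_k)$ in sector $k$. It conserves $I=v+\rho_ku$ in that sector and meets the next ray at radius $I$. Each full turn multiplies its radius by $R$.

Put $\beta_j=\beta$ for $j\equiv2$ and $\beta_j=0$ otherwise. On ray $j$, species $j+1$ has depth $\zeta+\beta_j+O(1)$. In sector $k$ define
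\begin{equation}\label{AB}
A=\xi_{k+1},\qquad B=\max_{j\ge k+1}\big(\beta_j+\rho_{k+1}\cdots\rho_{j-1}\,I\big),\qquad \ell=\max(A,B).
\end{equation}
Thus $A$ is the present depth of the invader and $B$ is the depth of the worst later bottleneck. The maximum is attained for $j\le k+3$. In setting (I),
\begin{equation}\label{ABI}
A=u+O(1),\qquad B=(r_k/\rho_k)\,I .
\end{equation}
In both settings, the definitions give
\begin{equation}\label{geom}
\xi_k\le\beta+O(1),\quad \xi_{k-1}\le B-\rho_ku+O(1),\quad A\le u+\beta+O(1),\quad c\zeta\le B-\beta\le C\zeta .
\end{equation}

The function $A$ increases with $u$ and decreases with $v$, so it decreases along a spiral. The two definitions of $\ell$ on a ray agree up to $O(1)$. Hence the \emph{level} $\ell$ is, up to $O(1)$, the greatest depth that any species attains along the forward spiral. It is attained within one turn. For large $\zeta$, Eq.~(\ref{geom}) shows that $\ell-\beta\asymp\zeta$. It also shows that, for $\zeta$ large given $K$,
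\begin{equation}\label{gap}
A\ge B-KT\quad\Longrightarrow\quad u\ge c\zeta\ \text{ and }\ \xi_k,\xi_{k-1}\le A-c\zeta .
\end{equation}

Let $J_i(t)=\xi_i(t)+\int_0^ts_i\,dt'$, which is constant for solutions of the rate equation. Species $i$ is \emph{free} on a time interval if the oscillation of $J_i$ there is at most $2$. We cut time into \emph{blocks}, each of length $T$ evaluated at its start, and write $\Delta$ for the increment over a block.

Suppose that all depths move by $O(T)$ during a block. If it starts with $u,v\ge CT$, then (\ref{drift}) gives
\begin{equation}\label{incr}
\Delta u=-\lambda_kT+\Delta J_{k+1}-\Delta J_k+O(1),\qquad \Delta v=\mu_kT+\Delta J_{k-1}-\Delta J_k+O(1).
\end{equation}
If $T$ is large, $z_{k+1}\le c$ throughout, and species $k-1$ and $k$ are free, then
\begin{equation}\label{cross}
\Delta v\ge cT .
\end{equation}
This holds on both sides of ray $k$, with $v=\ln(z_k/z_{k-1})$.

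\begin{lemma}\label{free}
Fix a number of turns. A path that starts at a large radius $\zeta$, with all species free on each block, stays within $O(T)$ of its spiral for that many turns. These take time $O(\zeta)$.
\end{lemma}
\begin{proof}
By (\ref{incr}), a sector is crossed in $O(T)$ blocks, each with error $O(1)$. By (\ref{cross}), the strip of width $O(T)$ around a ray is crossed in the forward direction in $O(1)$ blocks.
\end{proof}

The following estimates are proved in the appendix.

\begin{lemma}\label{elem}
(a) Let $t\ge1$, and stop at time $t$ or when $n_i<m$, whichever comes first. The probability that $i$ is not free up to then is at most $Ce^{-cm/t}$.

(b) For each $K$ there is $\delta_0>0$, with $1/\delta_0$ an integer, such that for $m\ge n_i$ the probability that $n_i$ makes at least $m/2$ jumps in time $\delta_0$ is at most $e^{-Km}$.

(c) $\PP_n(\tau\le n_i)\ge e^{-Cn_i}$ for every $i$.
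\end{lemma}

\subsubsection{Conditioning on extinction}

Put $\gamma=e^{-\sqrt N}$ and
\[
h(n)=\EE_n[e^{-\gamma\tau}],\qquad \hP_n(\,\cdot\,)=\EE_n[e^{-\gamma\tau};\,\cdot\,]/h(n).
\]
The law $\hP$ is that of the process conditioned on extinction before an independent exponential time of rate $\gamma$. It is Markov, and agrees with the original dynamics after $\tau$. For any event $H$ we have $\hP_n(H)\le\PP_n(H)/h(n)$. If $H$ is determined by time $t$, we also have $\hP_n(H)\le\EE_n[h(n(t));H]/h(n)$. Lemma~\ref{elem}(c) gives $h(n)\ge e^{-Cn_i}$ for every $i$.

Fix a large $\zeta_0$, and call $\{\zeta\le\zeta_0\}$ the \emph{core}.

\begin{lemma}\label{hb}
In the core, $h\le\exp(-Ne^{-\beta-C})$. There is $C_0$ such that outside the core
\begin{equation}\label{hbound}
\exp\big[-e^{C_0T}(1+Ne^{-\ell})\big]\le h\le C\exp\big[-Ne^{-\ell-C_0T}\big].
\end{equation}
\end{lemma}
\begin{proof}
Let $m=e^{CT}(1+Ne^{-\ell})$ with $C$ large. Stop when some $n_i<m$, or at time $C\zeta$. By Lemma~\ref{elem}(a), all species are free until then with probability at least $1/2$. A free path reaches depth $\ell-O(T)$ within one turn, so it is stopped by the first condition. Lemma~\ref{elem}(c) now gives the lower bound.

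Call a \emph{round} a fixed number of turns, large enough for a free path to halve $\ell-\beta$. Along such a path no depth exceeds $\ell+O(T)$. So the probability that some species fails to be free during a round is at most $Ce^{-y}$, where $y=N\exp(-\ell-C\sqrt{\ell-\beta})$. Each successful round at least doubles $y$. Summing over rounds, extinction precedes the first visit to the core with probability at most $C\exp(-Ne^{-\ell-CT})$.

From the core, run the process for time $\delta_0$ and then wait until it is in the core again. By Lemma~\ref{elem}(b) and the last bound, such an attempt ends in extinction with probability at most $C\exp(-Ne^{-\beta-C})$. Each attempt lasts at least $\delta_0$, so $h\le C\gamma^{-1}\exp(-Ne^{-\beta-C})$ in the core. The factor $C\gamma^{-1}$ is absorbed by enlarging $C$. Adding the two contributions gives the upper bound in (\ref{hbound}).
\end{proof}

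\begin{lemma}\label{red}
Let $\mathcal C$ be the core or, if $g\in\mathcal G$, any fixed neighborhood of $x^*$. Uniformly over sets $\mathcal W$ of species,
\[
\PP(\text{winner}\notin\mathcal W)\le\max_{n/N\in\mathcal C}\hP_n(\text{winner}\notin\mathcal W)+o(1).
\]
\end{lemma}
\begin{proof}
From any state, with probability at least $1/2$, all species are free until the path reaches the core or some $n_i<N^{1/5}$. This takes time $O(L)$. In the second case apply Lemma~\ref{elem}(c). If $g\in\mathcal G$, the law of large numbers carries the core into any neighborhood of $x^*$ in bounded time. So from any state the process meets $\mathcal C$ or the boundary within time $N$ with probability at least $\exp(-N^{1/4})$.

Put $t_*=\exp(N^{1/3})$. Lemma~\ref{elem}(c) gives $\EE\tau\le e^{CN}$. By a union bound, with probability $1-o(1)$ every interval $[jt_*,(j+1)t_*]\subset[0,\tau)$ contains a visit to $\mathcal C$.

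Let $\pi$ be the last point before $\tau$ of an independent Poisson process of rate $\gamma$, with $\pi=0$ if there is none. Given the past up to $\pi$, the later path has law $\hP_{n(\pi)}$. We have $\PP(\pi=0)=h(n(0))\to0$ and $\PP(\pi>0,\ \tau-\pi\le2t_*)\le2\gamma t_*\to0$. So with probability $1-o(1)$ the later path visits $\mathcal C$ before $\tau$. Apply the strong Markov property of $\hP$ at its first visit.
\end{proof}

\subsubsection{Local rules for the conditioned process}

Fix a large constant $K_0$ and put $M=\exp(K_0\sqrt L)$. Species $i$ is \emph{endangered} if $1\le n_i\le M$.

\begin{lemma}\label{local}
For a suitable $\delta_0$, each of the following statements fails with $\hP_n$-probability $O(e^{-\sqrt L})$.
\begin{itemize}
\item[(R1)] In time $\delta_0$, $n_i$ makes fewer than $\frac12\max(n_i,\sqrt L)$ jumps.
\item[(R2)] If $\zeta>\zeta_0$, $n_i>M$ and $\xi_i\le\ell-K_0T$, then $i$ is free on $[0,T]$.
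\end{itemize}
For every large integer $K$ there is $K'$ such that the same is true of (R3) and (R4) below, at the following states. The state lies in sector $k$, $\zeta$ is large given $K$, $A\ge B-KT$ and $v\ge K'T$. For $k=3$ in setting (II), also $|v-\beta|\ge K'T$.
\begin{itemize}
\item[(R3)] Let $n_{k+1}>M$. If $A\ge B+K'T$, or if $A(KT)\ge A(0)+(\Lambda+1)T$, then the first block is \emph{reversed}:
\[
\Delta A=\int_0^Ts_{k+1}\,dt+O(1)\ge cT .
\]
\item[(R4)] Let $k+1$ be endangered. At time $KT$ it is either extinct or no longer endangered. If $A\ge B+K'T$, it is extinct.
\end{itemize}
\end{lemma}
\begin{proof}
Rule (R1) follows from Lemma~\ref{elem}(b) and $h\ge e^{-Cn_i}$.

For (R2), a free species stays above $n_ie^{-\Lambda T-2}$. So the unconditioned failure probability is at most $C\exp(-cn_ie^{-\Lambda T}/T)$. Since $T\le2\sqrt L$, the hypotheses give $1+Ne^{-\ell}\le2n_ie^{-K_0T/2}$. Dividing by the lower bound (\ref{hbound}) proves the claim for large $K_0$.

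Rules (R3) and (R4) are proved in the appendix.
\end{proof}

Start the conditioned process at a radius that is independent of $N$ and at least $\zeta_1$, a constant chosen after all the others. The \emph{good event} is that (R1) holds at all multiples of $\delta_0$, and (R2)--(R4) at all integer times, up to $\min(\tau,L^2)$. Only finitely many values of $K$ will be used, so the good event has probability $1-o(1)$. We work on it from now on. The motion described below ends within time $O(L)$.

By (R1), every depth moves by $O(T)$ in a block, until $\tau$. Since $K_0$ is large, a species with $n_i>M$ cannot die out within a block.

\subsubsection{Passage through a sector}

Fix a first pair $K,K'$ from Lemma~\ref{local}, and a constant $W$ that is large given these. Until a species is endangered at the start of a block, there are four kinds of motion.

\emph{(i) Strips.} Within $O(T)$ of ray $k$, species $k-1$ and $k$ are free by (R2). By (\ref{cross}), in $O(1)$ blocks the path reaches $v\ge K'T$ in sector $k$. We then say that it \emph{enters} sector $k$. In setting (II), when $A\ge B$, the strip $|v-\beta|\le K'T$ of sector $3$ is crossed in $O(1)$ blocks for the same reason.

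\emph{(ii) Free passage.} Suppose $A\le B-WT$. By (\ref{geom}) and (R2), all species are free as long as $A\le B-K_0T$ and $u\ge CT$. The path then follows the spiral within $O(T)$. On the spiral $A$ decreases and $B$ is constant, so the first inequality persists if $W$ is large. The path therefore enters sector $k+1$, at level $B+O(T)$.

\emph{(iii) Reversed motion.} Suppose $A\ge B+K'T$, outside the strips. Species $k-1$ and $k$ are free by (\ref{gap}), and the block is reversed by (R3). Hence $\Delta J_{k+1}=2\Delta A+O(1)$, and (\ref{incr}) gives $\Delta I=2\rho_k\Delta A+O(1)$. Here $T\asymp\sqrt{A-\beta}$, and $\Delta A\ge cT$. So the number of such blocks elapsed is $O(T)$, with $T$ its current value. As long as this motion lasts,
\begin{equation}\label{inv}
I-2\rho_kA=\text{const}+O(T).
\end{equation}

\emph{(iv) The layer $|A-B|\le WT$.} We assume that
\begin{itemize}
\item $v\ge c\zeta$, and also $v-\beta\ge c\zeta$ for $k=3$ in setting (II);
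\item within distance $c\zeta$, $B=(r/\rho_k)I+\text{const}$, with $r<1$ and $r\ne1/2$.
\end{itemize}
In setting (I) this is automatic, with $r=r_k$. In setting (II) we will check it. Locally we then have $A=u+\text{const}+O(1)$ and
\begin{equation}\label{layer}
A-B=(1-r)A-(r/\rho_k)v+\text{const}+O(1).
\end{equation}
Species $k-1$ and $k$ are free, so $\Delta v=\mu_kT+O(1)$. A reversed block has $\Delta A=\lambda_kT+O(1)$, and so changes $A-B$ by $(1-2r)\lambda_kT+O(1)$.

We claim that the path leaves the layer in $O(1)$ blocks. Take $\tilde K$ large given $W$, and suppose that it stays for $3\tilde K$ blocks. Since $v$ grows steadily, (\ref{layer}) forces $A$ to gain more than $(\Lambda+1)T$ in the time $\tilde KT$ following each of the first $\tilde K$ block starts. By (R3), used with $\tilde K$, these blocks are all reversed. They change $A-B$ by $(1-2r)\lambda_k\tilde KT+O(\tilde K)$. This exceeds the width of the layer, a contradiction.

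If $r>1/2$, every block starting above $A-B=K'T$ lowers $A-B$. So the path leaves the layer downward and a free passage begins. If $r<1/2$ and it leaves upward, then by (\ref{inv}) $A-B$ gains $1-2r$ times the gain in $A$, up to $O(T)$. The reversed motion then persists for as long as $B$ is given by the same formula.

We now assemble these motions in setting (I). Let the path enter sector $k$ at level $\ell_{\rm in}$, so that $B=r_kA+O(T)$. If $k$ is not admissible, the passage is free. If $k$ is admissible, the motion is reversed, and (\ref{ABI}) and (\ref{inv}) give
\begin{equation}\label{line}
A-B=r_k\ell_{\rm in}-(2r_k-1)A+O(\sqrt A)
\end{equation}
as $A$ increases from $\ell_{\rm in}$. If $k$ is trapping, this continues until a species is endangered, with $A-B\ge cA$. Otherwise the path meets the layer at $A=\theta_k\ell_{\rm in}+O(T)$, crosses it, and passes freely. In every non-trapping sector, therefore, it enters the next sector at level
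\begin{equation}\label{rec}
\ell_{\rm out}=\theta_k\ell_{\rm in}+O(\sqrt{\ell_{\rm in}}).
\end{equation}
From an arbitrary starting point, the same four motions show that the path either enters the next sector at a comparable level or remains in a trapping sector. In particular its radius never drops below $c\zeta_1$.

\subsubsection{The final step}

Let $\sigma$ be the first block start at which a species is endangered. The level exceeds the depth at the latest admissible passage by at most $O(T)$, and depths are at most $L$. So $\ell=L+O(T)$ at time $\sigma$.

By (\ref{geom}), the endangered species is the invader of the current sector, or else the path is within $O(T)$ of the next ray and it is the invader of the next sector. Call the sector in question $k$, and use its $A$ and $B$. Then $A\ge B-O(T)$, and so $k$ is admissible by (\ref{ABI}).

\begin{lemma}\label{end}
If $A-B\ge cL$ at time $\sigma$, then $k$ fixates with probability $1-o(1)$. In setting (I), whatever the value of $A-B$, the winner is $k$ or the next admissible species with probability $1-o(1)$.
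\end{lemma}
\begin{proof}
In the blocks considered below, species $k-1$ and $k$ have depth at most $L-cL$. They are therefore free. If $k+1$ dies out in one of them, then $n_k$ is large and the gambler's ruin estimate with (H1) shows that $k$ wins with probability $1-o(1)$.

Suppose first that $A-B\ge W'T$, for a sufficiently large constant $W'$. After $O(1)$ blocks the path is outside the strips. While $k+1$ is not endangered the blocks are reversed, so it is endangered at a block start after $O(1)$ more. These steps change $A-B$ by $O(T)$, with a constant independent of $W'$. Rule (R4) now removes species $k+1$.

Otherwise $|A-B|=O(T)$, and $v\ge cL$. Since $v$ grows steadily and $A\le L$, Eq.~(\ref{layer}) shows that after $O(1)$ blocks $A\le B-WT$, and that this remains true. By (R4), with a larger $K$, within a further time $O(T)$ species $k+1$ is extinct or not endangered. In the latter case a free passage begins, at level $L+O(T)$, during which $n_{k+1}$ grows. By (\ref{ABI}) and (\ref{geom}), no species is endangered again until the path is within $O(T)$ of the ray of the next admissible sector. There $A\ge L-O(T)$ and $A-B\ge cL$, so the first case applies.
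\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Use Lemma~\ref{red} with the core, and restart the conditioned process when its radius first reaches $\zeta_1$. Lemma~\ref{end} gives (b). If some species is trapping, the path is caught in a trapping sector by radius $C\zeta_1$. Then $A-B\ge cL$ at time $\sigma$, which gives (c).

For (a), every path to the boundary visits a state with all species present and $n_{k+1}=1$ for some $k$. From there, suppress all transitions involving $k+1$. Their total rate is at most $2\Lambda$. In the resulting chain, $n_k$ is a random walk with upward bias bounded below, and it jumps at rate at least $c\min(n_k,n_{k-1})$. Its expected number of visits to each state is bounded. So with probability at least $c$ it reaches $n_{k-1}=1$ within time $CL$, before $n_k=0$.

The original chain does the same with probability at least $ce^{-2\Lambda CL}$. Repeating at most twice, we reach $n_{j+1}=1$ for any prescribed $j$, with probability at least $N^{-C}$. With probability at least $c/N$ the next jump removes this individual, and then $j$ wins with probability at least $c$.
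\end{proof}

\subsection{Applications}

For the rules (\ref{rules}), assumption (H1) holds when the gains $p_k=a_{k+1,k}-a_{kk}$ and losses $q_k=a_{kk}-a_{k-1,k}$ are positive. For the first three rules $\rho_k=q_k/p_k$, whatever the value of $w$. Their rate equation is the replicator equation up to a time change, for which $R<1$ is the condition for stable coexistence~\cite[Sec.~7.7]{HS}. For the Fermi process $\rho_k=\tanh(wq_k/2)/\tanh(wp_k/2)$, so the classification can change with $w$.

In a zero-sum game $\mu_k=\lambda_{k-1}$, so that $\rho_k=\mu_k/\mu_{k+1}$ and $\rho_k\rho_{k+1}=\mu_k/\mu_{k+2}$. Suppose that $\mu_k$ is strictly the smallest of the three rates. In all nearby games with $R<1$, species $k$ is the only admissible one, and hence $\phi_k\to1$. This proves the law of the weakest for stable games close to zero-sum, as anticipated in Ref.~\cite{Berr}.

Farther from zero-sum the law fails. If $(\rho_1,\rho_2,\rho_3)=(0.4,0.9,0.6)$, only species $1$ is trapping. It wins with probability tending to one, however the three invasion rates $\lambda_k$ are ordered.

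\section{Rotation of the winner}

\subsection{General treatment \& results}

We work in setting (I), and first show that one point of the excursion fixes the phase.

\begin{lemma}\label{phase}
Suppose that no species is trapping. For each point $x$ of radius $\zeta\ge2\zeta_1$ there is $\omega(x)$ with the following property. Under $\hP_n$, uniformly over $n/N$ within distance $1$ of $x$, the winner rotates with phase $\omega(x)$ and tolerance $C/\sqrt\zeta$.
\end{lemma}
\begin{proof}
Let $x$ lie in sector $k$. By (i)--(iv), the path enters the next sector at level $B+O(T)$ if $A\le B$. If $A>B$, it does so at level $(2r_kA-B)/(2r_k-1)+O(T)$. These expressions are Lipschitz and agree at $A=B$. Starting points on opposite sides of a ray are covered by (i). So all the starting points considered give the same entrance levels, up to $O(T)$.

Number the passages so that passage $j$ is in sector $j$ modulo $3$, and let $\ell_j$ be its entrance level. By (\ref{rec}), $\ln\ell_{j+1}=\ln\ell_j+\ln\theta_j+O(\ell_j^{-1/2})$. The levels grow geometrically from turn to turn, so the errors are summable. For a deterministic $\omega(x)$ we get
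\[
\ln\ell_j=\omega(x)+t_j+O(\zeta^{-1/2}),
\]
as long as no species is endangered.

Suppose that (\ref{window}) holds with $\epsilon=C/\sqrt\zeta$ and $C$ large. Before passage $j$ all depths are at most $(1-c\epsilon)L$, so that passage is reached. Also $\theta_j\ell_j\ge(1+c\epsilon)L$. By (\ref{line}), time $\sigma$ occurs during the reversed motion of passage $j$, with $A-B$ at least a positive multiple of $L$. Apply Lemma~\ref{end}.
\end{proof}

It remains to show that, generically, the excursion passes through prescribed small regions of large radius.

First, $\mathcal G$ is open. Lemma~\ref{free} applies to solutions of the rate equation, with constants locally uniform in $g$. So one compact set absorbs all interior orbits for all nearby rates. Openness then follows from linear stability and continuous dependence.

For $g\in\mathcal G$, the converse Lyapunov theorem~\cite{Wilson} gives a smooth function $V\ge0$ on the open simplex. It vanishes only at $x^*$, tends to infinity at the boundary, and has $\dot V<0$ away from $x^*$.

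By a \emph{path} we now mean an interior curve of finite duration together with fluxes $\nu_{ij}\ge0$ such that $\dot x=\sum_{i\ne j}\nu_{ij}(\mathbf e_i-\mathbf e_j)$. Its action is
\[
\mathcal A_g=\int\sum_{i\ne j}\Big[\nu_{ij}\ln\frac{\nu_{ij}}{\mathcal T_{ij}}-\nu_{ij}+\mathcal T_{ij}\Big]dt\ \ge0 .
\]
We use the following standard facts~\cite[Chaps.~5, 6]{SW}, \cite{FW}. On compact subsets of the interior, the process obeys the large deviation principle with speed $N$ and rate $\mathcal A_g$, minimized over fluxes. Let $\tau_a$ be the hitting time of $\{V\ge a\}$, and let $S_a$ be the infimum of the action from $x^*$ to that set. For each $\epsilon>0$, uniformly over initial states in a small neighborhood of $x^*$ and for large $N$,
\[
\PP(\tau_a\le t)\le(1+t)e^{-N(S_a-\epsilon)}\quad\text{for all }t .
\]

This bounds $h$ from above. Following a given path and then using Lemma~\ref{elem}(c) bounds $h$ from below. Comparing the two bounds and letting $a\to\infty$, we find
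\begin{equation}\label{S}
S(g):=\lim_{a\to\infty}S_a=\inf_{\text{paths from }x^*}\big[\mathcal A_g+C\min_ix_i(\text{end})\big]<\infty
\end{equation}
for every sufficiently large $C$. We also find that, for each $\epsilon>0$, there is a neighborhood of $x^*$ on which, for large $N$,
\begin{equation}\label{hS}
|N^{-1}\ln h+S(g)|\le\epsilon .
\end{equation}
The action of a fixed path is continuous in $g$, and a small displacement of $x^*$ can be bridged at small cost. By (\ref{S}), $S$ is therefore upper semicontinuous. Its points of continuity are then dense in $\mathcal G$, by Baire's theorem.

We write $ge^\psi$ for the rates $g_{ij}e^{\psi_{ij}}$.

\begin{lemma}\label{bump}
Let $g\in\mathcal G$ and $m\ge1$. There is a compact set $\mathcal D\subset\{\zeta\ge m\}$, of diameter at most $1$ and not containing $x^*$, with the following property. There are arbitrarily small smooth $\psi$, supported in $\mathcal D$, with $S(ge^\psi)<S(g)$.
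\end{lemma}
\begin{proof}
Choose $a>0$ with $\{V\ge a\}\subset\{\zeta\ge m\}$. Let $\chi$ be smooth and nondecreasing, equal to $0$ below $a$ and to $1$ above $a+1$. Put $\Psi_{ij}=\chi'(V)\nabla V\cdot(\mathbf e_i-\mathbf e_j)$. Then
\[
|\Psi_{ij}|\le C\chi'(V),\qquad \sum\Psi_{ij}\mathcal T_{ij}\le-c\chi'(V).
\]
Take paths from $x^*$ whose endpoints tend to the boundary and whose actions tend to $S(g)$. Eventually each has $\int\sum\Psi_{ij}\nu_{ij}\,dt=1$. For any $\psi$,
\begin{equation}\label{tilt}
\mathcal A_{ge^\psi}=\mathcal A_g-\int\sum\big[\psi_{ij}\nu_{ij}-\mathcal T_{ij}(e^{\psi_{ij}}-1)\big]dt .
\end{equation}
Take $\psi$ to be a small fixed multiple of $\Psi$. Since the left side is nonnegative, $\int\chi'(V)\,dt$ is bounded along our paths.

Now use a partition of unity to write $\Psi=\sum_{p=1}^P\Psi^p$, with supports of diameter at most $1$. Since $\int\sum\Psi_{ij}(\nu_{ij}-\mathcal T_{ij})\,dt\ge1$, some $\Psi^p$ contributes at least $1/P$ along a subsequence. By (\ref{tilt}) and (\ref{S}),
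\[
S(ge^{\delta\Psi^p})\le S(g)-\delta/P+C\delta^2
\]
for all small $\delta>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Let $\mathcal O_m$ consist of those $g\in\mathcal G$ for which there is $\psi$ with $ge^{-\psi}\in\mathcal G$ and $S(g)<S(ge^{-\psi})$, supported in a set $\mathcal D$ as in Lemma~\ref{bump}. Apply that lemma at a continuity point $g_0$ of $S$. By continuity at $g_0$ and upper semicontinuity at $g_0e^\psi$, a neighborhood of $g_0e^\psi$ lies in $\mathcal O_m$. So the interior of $\mathcal O_m$ is dense.

Let $g$ belong to every $\mathcal O_m$, with corresponding sets $\mathcal D_m$. The rates $g$ and $ge^{-\psi}$ agree outside $\mathcal D_m$. By (\ref{hS}), uniformly over a small neighborhood of $x^*$,
\[
\hP_n(\mathcal D_m\text{ is not visited before }\tau)\le\frac{h_{ge^{-\psi}}(n)}{h_g(n)}\to0 .
\]
We use Lemma~\ref{red} with this neighborhood.

Suppose that some species is trapping. From radius $C\zeta_1$ on, the excursion stays in one trapping sector, far from its rays. For large $m$, this must be the sector containing $\mathcal D_m$. So that species wins with probability tending to one.

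Otherwise, apply Lemma~\ref{phase} at the first visit to $\mathcal D_m$. The winner rotates with some phase $\omega_m$ and tolerance $C/\sqrt m$. Any limit point $\omega$ of the $\omega_m$ modulo $t_3$ works for every tolerance.
\end{proof}

\subsection{Applications: the frequency-dependent Moran process}

We prove Theorem~\ref{t3}, working in setting (II). At $F_0$ all $\rho_k=2/3$, so $r_k=2/3$, $\theta_k=2$ and $R=8/27$. The numerical inequalities below are checked at $F_0$. They have a margin proportional to the level, and so persist for $F$ in a small neighborhood $\mathcal U$.

By Lemma~\ref{red} we may start the conditioned process when its radius first reaches $\zeta_1$. We take $\beta$ much larger than $\zeta_1$. The idea is that the excursion forgets this starting point.

\subsubsection{The first long passage}

While the radius is small compared with $\beta$, sectors $3$ and $1$ have $A\le\zeta+O(1)$ and $B\ge\beta$. They are passed freely. In sector $2$,
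\[
A=\beta+u+O(1),\qquad B=\max\{\beta+\rho_3\rho_1I,\ I\}.
\]
At small radius the first branch of $B$ is active, and the assumptions of (iv) hold with $r=R<1/2$. So, at a radius bounded independently of $\beta$, the path begins a persistent reversed motion in sector $2$.

Equation (\ref{inv}) then gives $I=2\rho_2u+O(T)$. Hence
\[
A-B=\min\{(1-2R)u,\ \beta-(2\rho_2-1)u\}+O(T).
\]
The layer is next met at $u=\beta/(2\rho_2-1)+O(\sqrt\beta)$. There $v=\rho_2u+O(T)$ and the second branch is strictly active, so (iv) applies with $r=\rho_2>1/2$. Calling this passage number $2$, we find that the path enters sector $3$ at level
\begin{equation}\label{first}
\ell_3=2\theta_2\beta+O(\sqrt\beta),
\end{equation}
wherever it started.

\subsubsection{Later passages}

Suppose that the path enters sector $k$ with $A=\ell_k+O(T)$, where $\ell_k\ge3.9\beta$. The first branch of $B$ in (\ref{AB}) is $\beta_{k+1}+I$. At entrance $I=\rho_k(\ell_k-\beta_k)+O(T)$, so this branch is below $0.95A$. As long as it is at most $A+O(T)$, all other branches are at most $\beta+\frac23A+O(T)<0.95A$. They therefore play no role.

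The motion is reversed, and (\ref{inv}) gives $I=\rho_k(2A-\ell_k-\beta_k)+O(T)$. The first branch catches up with $A$ at
\begin{equation}\label{recII}
\ell_{k+1}=\frac{\rho_k(\ell_k+\beta_k)-\beta_{k+1}}{2\rho_k-1}+O(\sqrt{\ell_k}).
\end{equation}
At $F_0$ the main term is $2\ell_k+2\beta_k-3\beta_{k+1}$. Starting from (\ref{first}), the levels increase, and each of these turning points has $A\ge7.8\beta$.

At a turning point $u\le A+\beta_{k-1}$ and $I=A-\beta_{k+1}+O(T)$. At most one of $\beta_{k-1}$ and $\beta_{k+1}$ is nonzero, so
\[
v\ge A/3-\beta-O(T)\ge\beta+A/20 .
\]
Thus (iv) applies with $r=\rho_k$. The path enters the next sector with $A=\ell_{k+1}+O(T)$, and the induction continues.

Let $\beta\bar\ell_j$ solve (\ref{first}) and (\ref{recII}) without the error terms. For $F=F_0$,
\[
\bar\ell_3,\bar\ell_4,\ldots=4,\ 8,\ 13,\ 28,\ 56,\ 109,\ 220,\ldots,\qquad \bar\ell_{3i}=\frac{3\cdot8^i+4}{7}.
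\]
In general $\bar\ell_je^{-t_j}$ converges to a limit $\kappa(F)$, which is continuous in $F$ and has $\kappa(F_0)=3/7$. Dividing (\ref{recII}) by $e^{t_{k+1}}$ and summing the errors gives $|\ell_j-\beta\bar\ell_j|\le C\sqrt\beta\,e^{t_j}$. Therefore, as $j\to\infty$,
\[
\ln\ell_j=\ln(\kappa\beta)+t_j+O(\beta^{-1/2})+o(1).
\]
As in the last paragraph of the proof of Lemma~\ref{phase}, the winner rotates with phase $\ln(\kappa\beta)$ and tolerance $C/\sqrt\beta$.

Finally, fix a large $\beta$ and any $w\in(0,1]$. The payoffs defined by $1-w+wa_{ij}=[F\,\mathrm{diag}(1,1,e^\beta)]_{ij}$, with $F\in\mathcal U$, fill an open set. All three species are admissible there. This proves Theorem~\ref{t3}. \qed

\section{Summary and Conclusion}

We have described the fluctuation that ends stable coexistence in rock-paper-scissors games satisfying (H1)--(H3). In two-strategy games the winner is selected by a difference of actions. Here all three fixation probabilities are at least polynomial in $1/N$, and the selection is made in a sequence of ever deeper bottlenecks along the boundary.

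The numbers $r_k$ separate three regimes. If only one species is admissible, it wins; this includes the law of the weakest near zero-sum games. If some species is trapping, a trapping species wins. In the remaining regime the winner rotates with $\ln\ln N$, for generic rates in $\mathcal G$ and for an open set of matrix games. A zero-one law then holds for most sizes on the $\ln\ln N$ scale, although the fixation probabilities have no limit.

We have not treated the borderline values $r_k=1/2$ and $r_k=1$, nor the pre-exponential factor of the fixation time. We also do not know whether rotation holds for almost every payoff matrix in the third regime. Since the period is measured in $\ln\ln N$, direct simulation is unlikely to display it. It does mean that a winner observed at one population size need not be the winner at a much larger one.

\section*{Appendix}
\renewcommand{\theequation}{A\arabic{equation}}
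\setcounter{equation}{0}

\emph{Proof of Lemma~\ref{elem}.} (a) We may assume that $m/t$ is large. Let $1\le|\alpha|\le m/2$. While $n_i\ge m$, the drift of $e^{\alpha J_i}$, divided by its value, is
\[
n_ib_i\big[(1+1/n_i)^{-\alpha}-1\big]+n_id_i\big[(1-1/n_i)^{-\alpha}-1\big]+\alpha s_i\le C\alpha^2/m .
\]
By the maximal inequality, $|J_i-J_i(0)|$ exceeds $1$ with probability at most $2\exp(-|\alpha|+C\alpha^2t/m)$. Take $|\alpha|=cm/t$.

(b) During its first $m/2$ jumps, $n_i$ jumps at rate at most $3\Lambda m$. A Poisson tail bound gives probability at most $(6e\Lambda\delta_0)^{m/2}$.

(c) For $0<n_i<N$ we have $n_id_i\ge1/(2\Lambda)$ and $b_i\le\Lambda^2d_i$. So with probability at least $c$ the next jump of $n_i$ is downward and occurs within unit time. Repeat $n_i$ times. \qed

\medskip
\emph{Proof of (R3) and (R4).} Write $Y_t=n_{k+1}(t)$ and $m=Y_0$. Let $\Omega$ be the event that, up to time $KT$, species $k-1$ and $k$ are free and $Y_t\le me^{(\Lambda+1)KT}$. By (\ref{gap}), these two species start with at least $me^{c\zeta}$ individuals. Also $Y$ is dominated by a Yule process $Z$ of rate $\Lambda$, for which $\EE\exp(e^{-\Lambda t}Z_t/2)\le2^m$. With Lemma~\ref{elem}(a), this gives, for $\zeta$ large given $K$,
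\begin{equation}\label{Om}
\PP(\Omega^c)\le\exp(-cme^{KT}).
\end{equation}
This is negligible in all the estimates below, even after division by $h\ge e^{-Cm}$.

Until $\Omega$ fails, $b_{k+1}$ and $d_{k+1}$ stay within $\eta=e^{-(K'-CK)T}$ of constants $b>d$. In setting (I) these are their values at $\mathbf e_k$. In setting (II), $b=F_{k+1,k}$ and $d=F_{kk}$, except that $d=F_{23}$ if $k=3$ and $v<\beta$. Put
\[
s=b-d\in[c,\Lambda],\qquad q=d/b\in[c,1-c],\qquad \varepsilon=e^{-sKT}.
\]

The generating function $G_t(y)$ of a linear birth-death process with rates $b,d$, started from one individual, solves $\dot G=(1-G)(d-bG)$ with $G_0(y)=y$. Thus
\begin{equation}\label{G}
\frac{G_t(y)-q}{1-G_t(y)}=e^{-st}\,\frac{y-q}{1-y}.
\end{equation}
Couple $Y$ between the linear processes with rates $(b-\eta,d+\eta)$ and $(b+\eta,d-\eta)$. By Gronwall's inequality, their generating functions differ from $G_t$ by at most $\eta e^{CKT}$. This is below $\varepsilon$ if $K'$ is large. Since $G_t\ge c$ for $t\ge1$, we obtain
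\begin{equation}\label{gf}
\EE[y^{Y_t}]=G_t(y)^m\,e^{O(m\varepsilon)},\qquad 0\le y\le1,\quad 1\le t\le KT .
\end{equation}
Taking $y=0$ and $t=KT$ gives
\begin{equation}\label{hlow}
h(n)\ge\tfrac12q^me^{-Cm\varepsilon}.
\end{equation}

For (R3), let $m>M$, and put $m_1=me^{-sT}$ and $m_2=me^{-(\Lambda+1)T}$. The condition $A(KT)\ge A(0)+(\Lambda+1)T$ says that $Y_{KT}\le m_2$. With $\bar q=(d+\eta)/(b-\eta)$, the process $\bar q^{\,Y_t}$ is a supermartingale until $\Omega$ fails. So for any set $H$,
\[
\PP(Y_T\in H,\ Y_{KT}\le m_2,\ \Omega)\le\bar q^{\,-m_2}\,\EE[\bar q^{\,Y_T};Y_T\in H].
\]
We bound the two tails of $Y_T$ using (\ref{G}) and (\ref{gf}).
\begin{itemize}
\item On $Y_T\ge C_1m_1$, take $y=(1+q)/2$. Then $\bar q^{\,Y_T}\le(\bar q/y)^{C_1m_1}y^{Y_T}$ and $G_T(y)\le q+e^{-sT}$.
\item On $Y_T\le c_1m_1$, take $y=q/2$. Then $\bar q^{\,Y_T}\le3^{c_1m_1}y^{Y_T}$ and $G_T(y)\le q-ce^{-sT}$.
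\end{itemize}
Both $m_2$ and $m\varepsilon$ are small compared with $m_1$. For large $C_1$ and small $c_1$, each tail therefore contributes at most $q^me^{-cm_1}$. Dividing by (\ref{hlow}),
\[
\hP\big(Y_{KT}\le m_2,\ Y_T\notin[c_1m_1,C_1m_1]\big)\le Ce^{-cm_1}.
\]
On $\Omega$, the inclusion $Y_T\in[c_1m_1,C_1m_1]$ means that the block is reversed.

Now suppose $A\ge B+K'T$, and put $\delta=e^{-2C_0T}$. On $\Omega\cap\{Y_{KT}>m_2\}$ all depths have moved by $O(KT)$. If $K'$ is large, we still have $\ell=A$ at time $KT$. Then (\ref{hbound}) gives
\begin{equation}\label{hup}
h(n(KT))\le Ce^{-\delta Y_{KT}}.
\end{equation}
By (\ref{G}), $G_{KT}(e^{-\delta/2})\le q+C\varepsilon/\delta$. Hence
\[
\hP(Y_{KT}>m_2,\ \Omega)\le\frac{Ce^{-\delta m_2/2}\,\EE[e^{-\delta Y_{KT}/2}]}{h(n)}\le C\exp\Big(-\frac{\delta m_2}2+\frac{Cm\varepsilon}{\delta}\Big)\le Ce^{-\delta m_2/4}
\]
for large $K$. Since $m>M$ and $T\le2\sqrt L$, all these failure probabilities are $O(e^{-\sqrt L})$ when $K_0$ is large. This proves (R3).

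For (R4), let $m\le M$. Then $T\asymp\sqrt L$. If $m\varepsilon\le1-y$, Eqs.~(\ref{G})--(\ref{hlow}) give
\[
\frac{\EE[y^{Y_{KT}};Y_{KT}\ge1]}{h(n)}=\frac{\EE[y^{Y_{KT}}]-\PP(Y_{KT}=0)}{h(n)}\le\frac{Cm\varepsilon}{1-y}.
\]
Taking $y=1-1/M$ shows that $\hP(1\le Y_{KT}\le M)\le CM^2\varepsilon$.

If $A\ge B+K'T$, then (\ref{hup}) holds on $\Omega\cap\{Y_{KT}\ge1\}$, because $A$ can increase by at most $\ln M=O(T)$. Taking $y=e^{-\delta}$ shows that $\hP(Y_{KT}\ge1,\ \Omega)\le CM\varepsilon/\delta$. Both bounds are $O(e^{-\sqrt L})$ when $K$ is large given $K_0$. This proves (R4). \qed

\end{document}
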